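# A SHORT PROOF OF THE DESCRIPTION OF THE ROOTED AND STEINER TRAVELING SALESMAN POLYTOPES OF SERIES-PARALLEL GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baïou and Mahjoub described by linear inequalities, in edge and node variables, the polytope of the simple cycles through a given root of a loopless series-parallel graph, where the root alone and the empty subgraph are admitted as degenerate cycles. We give a short elementary proof of their theorem. A feasible point is scaled to integers and decomposed into cycles by removing one node at a time. The only graph-theoretic result used is Dirac's theorem on subdivisions of $K_4$. Their description of the Steiner traveling salesman polytope of these graphs follows. The proof also shows that the rooted polytope of these graphs has the integer decomposition property and is defined by linearly many constraints.

**Key words.** Steiner traveling salesman problem, series-parallel graph, splitting off, polyhedral combinatorics

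**AMS subject classifications.** 05C85, 90C27

## 1. Introduction.

Let $G=(V,E)$ be a loopless graph with a distinguished node $r$, the *root*. A *proper $r$-tour* is a simple cycle through $r$, possibly formed by two parallel edges. An *$r$-tour* is a proper $r$-tour, the *trivial* tour consisting of $r$ alone, or the *empty* tour, which has no nodes. The *$r$-traveling salesman problem* asks for a nonempty $r$-tour of least weight when both edges and nodes carry weights. For a set $T\subseteq V$ of *terminals* with $r\in T$, a *Steiner tour* is an $r$-tour visiting all of $T$. The *Steiner traveling salesman problem* asks for one of least edge weight.

Write $r\text{-TSP}(G)\subseteq\mathbb R^{E}\times\mathbb R^{V}$ for the convex hull of the edge and node incidence vectors of the $r$-tours. Write $\text{StSP}(G,T)\subseteq\mathbb R^E$ for the convex hull of the edge incidence vectors of the Steiner tours. Baïou and Mahjoub [3, Theorems 2 and 11] determined both polytopes for series-parallel graphs, obtaining the second from the first by projection. The purpose of this paper is to prove their theorems by one direct induction.

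The only earlier proof known to us is the one in [3]. It takes a fractional extreme point of the relaxation in a smallest counterexample and analyzes the tight constraints by uncrossing and by two contraction arguments. It then shows that the edge part of this point is an extreme point of a relaxation of the Steiner 2-edge connected subgraph problem. The contradiction comes from a second integrality theorem, that of [2], for whose complete proof [3] refers to the thesis [1]. Our proof needs no uncrossing, no analysis of tight constraints, and no other integrality theorem.

Several related polyhedra have been described. Seymour [13] determined the cone generated by all simple cycles of an arbitrary graph. For series-parallel graphs, Goemans [9] treated Steiner trees in edge and node variables. Borne, Fouilhoux, Grappe, Lacroix, and Pesneau [7] obtained the convex hull of all simple cycles of such a graph, with no root, by an induction guided by an extended formulation. We do not use these results.

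Our method is *splitting off*, which goes back to Lovász [10] and Mader [11]: the edges at a node are paired, and each pair is replaced by a single edge. Bang-Jensen, Frank, and Jackson [4] used it to pack arborescences. Closest to our argument, Blauth and Nägele [6] and Blauth, Klein, and Nägele [5] split off nodes and then undo the splittings to obtain trees from a solution of the prize-collecting relaxation, which is nearly the system studied here. Our observation is that, at a node with at most two neighbors, the inequalities themselves provide a suitable pairing, so no splitting-off theorem is needed. Moreover, the splitting creates at most one new edge, so undoing it turns simple cycles into simple cycles. The pairing rule is folklore; it is the two-machine case of McNaughton's wrap-around rule [12].

Section 2 states the main theorem and two short lemmas, and section 3 proves the theorem. Section 4 deduces the description of $\text{StSP}(G,T)$. We first fix the notation.

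Graphs are finite, undirected, connected, and loopless, and parallel edges are allowed. A graph is *series-parallel* if it has no $K_4$ minor. This property passes to minors. For $S\subseteq V$, the cut $\delta(S)$ consists of the edges with exactly one end in $S$. For $x\in\mathbb R^E$ and $F\subseteq E$, put $x(F)=\sum_{e\in F}x(e)$ and $d_x(S)=x(\delta(S))$. When $S=\{v\}$ we write $\delta(v)$ and $d_x(v)$. Finally, $x(u,v)$ is the sum of $x(e)$ over all edges $e$ joining $u$ and $v$.

## 2. The polytope $r$-TSP$(G)$.

Following [3], let $H(G)$ be the set of all $(x,y)\in\mathbb R^E\times\mathbb R^V$ such that

$$
\begin{array}{lll}
(1)\quad & d_x(S)\ge 2y(v) & \text{for all } S\subseteq V\setminus\{r\},\ |S|\ge2,\ v\in S,\\
(2) & d_x(r)\le 2y(r), & \\
(3) & d_x(v)=2y(v) & \text{for all } v\in V\setminus\{r\},\\
(4) & x(e)\le y(v) & \text{for all } v\in V,\ e\in\delta(v),\\
(5) & y(v)\le1 & \text{for all } v\in V,\\
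(6) & x(e)\ge0 & \text{for all } e\in E.
\end{array}
$$

By (2)–(6) every coordinate lies in $[0,1]$, so $H(G)$ is a rational polytope.

**THEOREM 1** (Baïou and Mahjoub [3]). *For every loopless series-parallel graph $G$ and every root $r$, we have $r\text{-TSP}(G)=H(G)$. In particular, the convex hull of the incidence vectors of the nonempty $r$-tours is the face $y(r)=1$ of $H(G)$.*

**REMARK 2.** We have made explicit two conventions that the statement in [3] also needs. First, the origin belongs to $H(G)$, so one must either admit the empty tour or impose $y(r)=1$. Theorem 1 covers both readings. Second, although [3] allows loops, a loop lies in no cut, so its variable would be unbounded in (1)–(6). Loops must therefore be disregarded.

The first lemma is a standard property of series-parallel graphs. We derive it from Dirac's theorem [8]: *every simple graph of minimum degree at least three contains a subdivision of $K_4$.*

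**LEMMA 3.** *If $G$ is series-parallel and $|V|\ge2$, then some node $v\ne r$ has at most two neighbors.*

*Proof.* Suppose not. Take three copies of the simple graph underlying $G$ and identify their roots. The resulting simple graph has minimum degree at least three, so it contains a subdivision of $K_4$. This subdivision is 2-connected and therefore lies within one copy, a contradiction. □

Call a nonnegative integer vector $x\in\mathbb Z^E$ *admissible* if, for every node $v\neq r$, the number $d_x(v)$ is even and

$$
\begin{array}{lll}
(7)\quad & d_x(v)\le d_x(S) & \text{for all } S\subseteq V\setminus\{r\} \text{ with } v\in S,\\
(8) & 2x(e)\le d_x(v) & \text{for all } e\in\delta(v).
\end{array}
$$

Away from the root, (8) extends from one edge to a whole set of parallel edges.

**LEMMA 4.** *If $x$ is admissible and $u,v$ are distinct nonroot nodes, then $2x(u,v)\le d_x(v)$.*

*Proof.* By (7), $d_x(u)\le d_x(\{u,v\})=d_x(u)+d_x(v)-2x(u,v)$. □

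## 3. Proof of Theorem 1.

The theorem follows by scaling from the next lemma.

**LEMMA 5.** *If $G$ is series-parallel and $x$ is admissible, then there is a list of proper $r$-tours, with repetitions allowed, in which each edge $e$ is used exactly $x(e)$ times.*

*Proof.* We use induction on $|V|$. If $V=\{r\}$, take the empty list. Otherwise choose $v$ as in Lemma 3, and write $d_x(v)=2m$.

*Pairing the edges at $v$.* Divide $\delta(v)$ into classes. The edges from $v$ to a given nonroot neighbor form one class, and each edge from $v$ to $r$ forms a class by itself. By Lemma 4 and (8), every class $F$ has $x(F)\le m$. Write down the edges of $\delta(v)$ class by class, repeating each edge $e$ exactly $x(e)$ times. In this sequence of length $2m$, pair position $i$ with position $i+m$ for $i=1,\dots,m$.

A class occupies at most $m$ consecutive positions, so paired edges belong to different classes. Hence each pair is either a two-edge cycle on $r$ and $v$, or a two-edge path through $v$ joining two distinct neighbors. Let $p$ be the number of pairs that are paths. Each path has exactly one edge to each neighbor of $v$, while the cycles have only edges to $r$. Thus

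$$
(9)\qquad x(u,v)=p\quad\text{for every neighbor } u\ne r \text{ of } v.
$$

*Removing $v$.* Form $G'$ by deleting $v$ and, if $v$ has two neighbors, joining them by one new edge $f$. Then $G'$ is a connected loopless minor of $G$, and so is series-parallel. Let $x'$ agree with $x$ on the old edges of $G'$, and put $x'(f)=p$. (If there is no edge $f$, then $p=0$.)

For $S\subseteq V\setminus\{r,v\}$, let $S^+=S\cup\{v\}$ if $S$ contains two neighbors of $v$, and let $S^+=S$ otherwise. Then

$$
(10)\qquad d_{x'}(S)=d_x(S^+).
$$

Indeed, if $S$ contains zero or two neighbors of $v$, the two cuts consist of the same edges. If $S$ contains exactly one neighbor $u$, then in passing to $G'$ its cut loses weight $x(u,v)$ and gains weight $p$, and these are equal by (9).

Applied to single nodes, (10) gives $d_{x'}(u)=d_x(u)$ for every nonroot node $u$ of $G'$. So $x'$ inherits the parity condition, condition (8) for the old edges, and, by (10) again, condition (7). For a nonroot end $u$ of $f$, (9) and Lemma 4 give $2x'(f)=2x(u,v)\le d_x(u)=d_{x'}(u)$. Hence $x'$ is admissible.

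*Restoring $v$.* By induction there is a list of proper $r$-tours of $G'$ for $x'$. Exactly $p$ of them use $f$. Replace these $p$ occurrences of $f$ by the $p$ paths, one in each tour. Since $v$ is not a node of $G'$, the results are simple cycles through $r$. Then append the $m-p$ two-edge cycles. Every pair has now been used exactly once, so each edge $e$ of $G$ is used exactly $x(e)$ times. □

We now prove the theorem. A cycle through $r$ and $v$ crosses every cut separating them at least twice, so $r$-tours satisfy (1). They clearly satisfy (2)–(6). Thus $r\text{-TSP}(G)\subseteq H(G)$.

Conversely, let $(x,y)$ be a rational point of $H(G)$, and let $k$ be any positive integer such that $(kx,ky)$ is integral. By (1), (3), (4), and (6), the vector $kx$ is admissible. Lemma 5 decomposes it into proper $r$-tours, say $q$ of them. Each node $v$ lies on exactly $k\,d_x(v)/2$ of these tours. For $v\ne r$ this number is $ky(v)$, by (3). For $v=r$ it is $q$, so (2) and (5) give $q\le ky(r)\le k$.

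Append $ky(r)-q$ trivial tours and $k-ky(r)$ empty tours. We obtain $k$ tours whose incidence vectors sum to $(kx,ky)$. Hence $(x,y)\in r\text{-TSP}(G)$. As the vertices of $H(G)$ are rational, $H(G)\subseteq r\text{-TSP}(G)$. □

## 4. The polytope StSP$(G,T)$.

Let $r\in T\subseteq V$ and $N=V\setminus T$. When $T=\{r\}$, the trivial tour counts as a Steiner tour. The system of [3, Theorem 11] is

$$
\begin{array}{lll}
(11)\quad & d_x(S)\ge2 & \text{for all } S\subseteq V,\ \emptyset\ne S\cap T\ne T,\\
(12) & d_x(S)\ge d_x(v) & \text{for all } S\subseteq N,\ v\in S,\\
(13) & d_x(v)=2 & \text{for all } v\in T\setminus\{r\},\\
(14) & d_x(v)\le2 & \text{for all } v\in N\cup\{r\},\\
(15) & d_x(v)\ge2x(e) & \text{for all } v\in N,\ e\in\delta(v),\\
(16) & 0\le x(e)\le1 & \text{for all } e\in E.
\end{array}
$$

It is obtained in [3] by Fourier–Motzkin elimination. Since the node variables are determined by the edge variables here, a substitution suffices.

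**THEOREM 6** (Baïou and Mahjoub [3]). *For every loopless series-parallel graph $G$ and all $r\in T\subseteq V$, the solution set of* (11)–(16) *is $\text{StSP}(G,T)$.*

*Proof.* Steiner tours satisfy (11) and (12), because a cycle with nodes on both sides of a cut crosses it at least twice. They clearly satisfy (13)–(16).

Conversely, let $x$ satisfy (11)–(16). Put $y(v)=1$ for $v\in T$ and $y(v)=d_x(v)/2$ for $v\in N$. Then (2), (3), and (5) follow from (13) and (14), while (4) and (6) follow from (15) and (16). Inequality (1) follows from (12) if $S\subseteq N$, and from (11) and (5) otherwise. By Theorem 1, $(x,y)$ is a convex combination of incidence vectors of $r$-tours. Since $y=1$ on $T$, every tour with a positive coefficient visits all of $T$. Hence $x\in\text{StSP}(G,T)$. □

## 5. Concluding remarks.

The proof gives two further facts about a loopless series-parallel graph $G$.

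First, section 3 shows that, for each positive integer $k$, every integer point of $kH(G)$ is a sum of $k$ incidence vectors of $r$-tours. Thus $r\text{-TSP}(G)$ has the *integer decomposition property*.

Second, at most $4(|V|-1)$ of the inequalities (1) are needed. A step of the induction in Lemma 5 uses (7) in only two ways. Through Lemma 4, it uses at most four inequalities, namely those with $S=\{u,v\}$ for a nonroot neighbor $u$ of $v$. In addition, each inequality required in $G'$, for a set $S$ and a node $u$, is supplied by the one for $S^+$ and $u$ in $G$. The node $v$, the graph $G'$, and the map $S\mapsto S^+$ do not depend on $x$. By induction, a fixed family of at most $4(|V|-1)$ inequalities (7) suffices for Lemma 5.

The corresponding inequalities (1), together with (2)–(6), therefore define $r\text{-TSP}(G)$, and they can be listed in polynomial time by carrying out the node removals. After fixing $y(r)=1$, or $y=1$ on $T$, both problems of section 1 become, on these graphs, explicit linear programs with $O(|V|+|E|)$ variables and constraints.
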